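# Multi-Budgeted Metric Steiner Forests with Violation $O(\log\log f)$, and an Extension to Steiner Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the metric Steiner Network problem with many budgets. The cost and the lengths of each budget are pseudometrics on the same $n$ points, and every edge has positive length in at most $f$ budgets. Stamoulis gave an $(f+2,f+2)$ bi-criteria guarantee. We ask how fast the budget violation must grow with $f$.

For requirements in $\{0,1\}$, that is, for Steiner forests, we round the natural LP in expected polynomial time, losing a factor $O(1)$ in the cost and $O(\log\log f)$ in every budget. An integrality gap of $\Omega(\log\log f/\log\log\log f)$ shows that this is nearly optimal relative to the LP. For requirements up to $r_{\max}$, with parallel edges allowed, both factors are multiplied by $h=\log(2\min\{r_{\max},\log(nf)\})$. If parallel edges are forbidden and requirements are unrestricted, the gap is $\Omega(\log f/\log\log f)$.

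The main step constructs a spanning tree that is thin on a given list of cuts and respects, up to a constant factor, any number of budgets of frequency $f$ with small coefficients. It uses two theorems from OpenAI's recent preprints on thin trees as black boxes.

## 1 Introduction

A shared network is measured in many ways. One operator counts distance, another counts delay, and each region counts only the links that touch it. This raises the following question: *if all these measures obey the triangle inequality, how well can a single network serve all of them?*

Let $V$ be a set of $n$ vertices. Each pair $u,v$ has an integer requirement $r_{uv}\ge 0$, and $r_{\max}\ge1$ is the largest one. A *Steiner network* is a multigraph on $V$ with at least $r_{uv}$ edge-disjoint $u$–$v$ paths for every pair. We are given a cost $c$, lengths $d_1,\dots,d_k$ and budgets $L_1,\dots,L_k$.

The functions $c,d_1,\dots,d_k$ are *pseudometrics* on $V$: they satisfy the triangle inequality, and distinct points may be at distance zero. An edge belongs to budget $j$ if its $d_j$-length is positive. Its *frequency* is the number of budgets to which it belongs. Throughout, $f\ge16$ is an upper bound on all frequencies, and logarithms are binary.

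For an edge function $d$ and an edge vector $x$, write $d(x)=\sum_e d(e)x_e$. We identify a multigraph with its vector of multiplicities, and $\delta(S)$ denotes the edges leaving $S$. The natural relaxation is

$$\min\Big\{c(x):\ x\ge0,\quad x(\delta(S))\ge\max_{u\in S,\,v\notin S}r_{uv}\ \ (\emptyset\ne S\subsetneq V),\quad d_j(x)\le L_j\ \ (j\le k)\Big\}.\tag{1}$$

**Definition 1.** *An $(\alpha,\beta)$ **bi-criteria algorithm** returns, whenever (1) is feasible, a Steiner network $H$ whose cost is at most $\alpha$ times the optimum of (1) and which satisfies $d_j(H)\le\beta L_j$ for all $j$.*

### 1.1 Budgeted versions of the problem

Without budgets, Jain [9] gave a 2-approximation. Krysta [14] treated one budget. Stamoulis [24] studied the metric problem in terms of the frequency and gave the guarantee $(f+2,f+2)$, without parallel edges. Our proofs do not use that result.

For $k$ arbitrary length functions, Laddha, Singh and Vempala [15] obtained the factor $k$, which is tight for the LP. Better bounds are known for spanning structures:

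- For spanning trees, dependent randomized rounding gives $O(\log k/\log\log k)$ [4]. For 0/1 budgets, iterative relaxation gives additive violation $O(f)$ [13].
- For $r$-edge-connected spanning subgraphs, Taziki and Vakilian [25] recently obtained $O(\log r\log k)$.
- For metric tours with a constant number of criteria, the factor $2+\epsilon$ is known [19].

With arbitrary lengths, the min-max spanning tree problem has no $O(\log^{1-\epsilon}n)$-approximation unless NP has quasi-polynomial time algorithms [11].

When every length is a nonnegative combination of cuts, the spanning tree case is governed by *thin trees*. Building on Anari and Oveis Gharan [1], OpenAI proved the strong thin tree conjecture [21] and gave a polynomial-time construction [22]. This yields constant violation for such lengths. For a general metric, Bourgain's embedding [3] then gives only $O(\log n)$.

### 1.2 Our Contribution

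We show that the triangle inequality makes the dependence on the frequency doubly logarithmic. Put
$$h=\log\big(2\min\{r_{\max},\log(nf)\}\big).$$

**Theorem 1.** *For pseudometric cost and lengths, with parallel edges allowed, there is an $(O(h),\,O(h\log\log f))$ bi-criteria algorithm that runs in expected polynomial time. If $r_{\max}=1$, its output is a forest and its guarantee is $(O(1),\,O(\log\log f))$.*

For bounded requirements, the guarantee depends neither on $n$ nor on the number of budgets. The next theorem shows that the violation is then optimal relative to (1) up to a factor $O(\log\log\log f)$. It also shows that both modelling assumptions are needed.

**Theorem 2.** *There are instances in which (1) is feasible and the following hold.*

1. *For infinitely many $f$, with metric lengths and all requirements equal to 1, every Steiner network violates some budget by a factor $\Omega(\log\log f/\log\log\log f)$.*
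2. *For infinitely many $f$, with pseudometric lengths, one positive requirement and a feasible $x\le1$, every Steiner network without parallel edges violates some budget by a factor $\Omega(\log f/\log\log f)$.*
3. *On a graph whose lengths need not obey the triangle inequality, the violation can be arbitrarily large at frequency one.*

The core of Theorem 1 is a thin tree theorem with budgets. It needs no triangle inequality.

**Theorem 3.** *Let $x$ be a point of the spanning tree polytope of a multigraph, and let $\mathcal S$ be a list of vertex sets. Let $c,a_1,\dots,a_k$ be nonnegative edge functions such that at most $f$ of the $a_j$ are positive on any edge. In deterministic polynomial time we can find a spanning tree $T$ in the support of $x$ with*
$$|T\cap\delta(S)|\le Cx(\delta(S))\ \ (S\in\mathcal S),\qquad c(T)\le Cc(x),\qquad a_j(T)\le C\big(a_j(x)+\log f\cdot\max_e a_j(e)\big)\ \ (j\le k),$$
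*where $C$ is an absolute constant.*

To apply it, we split each metric into two parts. The long distances are determined by only $O(\log^2 f)$ points, so a combination of cuts dominates them with loss $O(\log\log f)$. What remains has small coefficients.

We prove Theorem 3 by repeated halving. The scheme comes from [21], where one matrix protects the cuts and another protects a tree packing. We add two ingredients. The first is a signing lemma that balances matrices and sparse budgets together, with only the budgets paying a factor $\log f$. The second is to halve the *support* of a weighted solution, which lets a convex program replace the fixed-point construction of [21].

A final decomposition turns an LP solution into disjoint spanning problems at constant loss in every metric. It combines splitting-off, used for metric LPs by Goemans and Bertsimas [8], with minimal small cuts, used by Lau [16] to pack Steiner forests.

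### 1.3 Applications

**Many scenarios.** Suppose that $k$ metrics describe travel times in $k$ scenarios, and we want one tree or tour that minimizes the worst travel time. Corollary 1 gives an $O(\log\log k)$-approximation. This improves exponentially on the bound from [4], and it contrasts with the hardness in [11] for non-metric scenarios.

**Regional budgets.** Given a metric $d$, a region $W\subsetneq V$ may charge a link $uv$ the amount $\min\{d(u,v),\,d(u,V\setminus W)+d(v,V\setminus W)\}$. This is a pseudometric, and it vanishes when both ends lie outside $W$. If each vertex lies in at most $g\ge8$ regions, we may take $f=2g$. For Steiner forests the violation is then $O(\log\log g)$, however many regions there are.

## 2 Rounding and Decomposing Fractional Solutions

Put $p=\lceil\log f\rceil$. All input data are rational. For a loopless multigraph with edge set $E$, let $\mathcal T$ be its spanning tree polytope. Let $b_e$ be the signed incidence vector of $e$, and let $L(y)=\sum_e y_eb_eb_e^{\top}$.

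**Definition 2.** *A vector $y\in\mathbb R^E_{\ge0}$ is **$r$-packed** if $y(\delta(\mathcal P))\ge r(|\mathcal P|-1)$ for every vertex partition $\mathcal P$. Here $\delta(\mathcal P)$ is the set of edges between different parts.*

We use the following known results. Facts 2 and 3 are the two that come from preprints.

**Fact 1** (Nash-Williams, Tutte, Edmonds; see [23]). A vector is $r$-packed if and only if it dominates a point of $r\mathcal T$. For integer $r$, the polytope $r\mathcal T\cap[0,1]^E$ is the convex hull of the unions of $r$ edge-disjoint spanning trees. Separation over $\mathcal T$, and decomposition of its points into at most $|E|+1$ trees, take polynomial time.

**Fact 2** (shortcut extraction, [21, Section 4]). Let the integer $r$ exceed an absolute constant, and let $H$ contain $r$ edge-disjoint spanning trees on at least two vertices. There is a positive definite $X\succeq L(H)$ with two properties. First, $\mathbf 1_S^\top X\mathbf 1_S\le3|\delta_H(S)|$ for every nonempty proper vertex set $S$. Second, the edges with $b_e^\top X^{-1}b_e\le4r^{-1/2}$ contain $\lfloor(1-r^{-1/16})r\rfloor$ edge-disjoint spanning trees.

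**Fact 3** ([22]). In a $K$-edge-connected multigraph, one can find in deterministic polynomial time a spanning tree that contains at most an $O(1/K)$ fraction of every cut.

**Fact 4** (maximum-entropy weights [2], with Kirchhoff's formula). Given $\pi\in\mathcal T$ with positive entries and $\gamma>0$, one can find positive weights $w$ with $w_eb_e^\top L(w)^+b_e\le(1+\gamma)\pi_e$ for all $e$. The time is polynomial in the input size and $1/\gamma$.

**Fact 5** ([3, 17]). For a metric $d$ on $N\ge2$ points, one can find in expected polynomial time nonempty subsets $Z_1,\dots,Z_s$ such that $\frac{\Lambda}{s}\sum_i|d(u,Z_i)-d(v,Z_i)|\ge d(u,v)$ for all $u,v$, where $\Lambda=O(\log N)$.

**Fact 6** (splitting-off [18, 7]). In a multigraph with even degrees, the edges at a vertex $v$ can be paired, and each pair $uv,vw$ replaced by $uw$, so that all edge-connectivities between other vertices are preserved. This takes polynomial time even when multiplicities are given in binary.

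### 2.1 Balancing matrices and budgets together

The matrix half of the next lemma is a form of the Kadison–Singer theorem [20]. The other half is what the Lovász Local Lemma would give. Treating the budgets as a diagonal block in Kathuria's higher-rank theorem [12] would multiply the matrix error by $\sqrt{\log f}$, which we cannot afford.

The proof gives each unrounded coordinate a concave reserve and finds negative curvature by counting dimensions. These ideas come from the recent Kadison–Singer algorithms of Ezeunala and Jiang [6] and Kathuria [12].

**Lemma 1.** *Let $0<\epsilon\le1$ and $\sigma=(\epsilon/225)^2$. Let $A_1,\dots,A_m\succeq0$ and $D\succ0$ satisfy $\sum_iA_i\preceq D$ and $\operatorname{tr}(A_iD^{-1})\le\sigma$. Let $(a_{ji})$ be a nonnegative matrix with row sums at most 1, entries at most $\sigma/p$, and at most $f$ nonzero entries in each column. In deterministic time polynomial in the input size and $1/\epsilon$, we can find $\xi\in\{-1,1\}^m$ with*
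$$-\epsilon D\preceq\sum_i\xi_iA_i\preceq\epsilon D,\qquad\Big|\sum_ia_{ji}\xi_i\Big|\le\epsilon\ \text{ for all }j.$$

*Proof.* For $y\in\mathbb R^m$, let $M=\epsilon D-\sum_iy_iA_i$ and $s_j=\epsilon-\sum_ia_{ji}y_i$. Let $\Omega$ be the set of $y$ for which $M\succ0$ and all $s_j>0$. It is open, convex and closed under decreasing coordinates. We seek signs $\xi$ with $\pm\xi\in\Omega$. On $\Omega$ define
$$t_i=\operatorname{tr}(A_iM^{-1}),\qquad\nu_i=\Big(\sum_j(a_{ji}/s_j)^p\Big)^{1/p},\qquad\varphi_i=\sigma+t_i+p\nu_i .$$

**Claim 1.** *Each $\varphi_i$ is smooth and convex, and for all $i,l$,*
$$0\le\partial_l\varphi_i\le\varphi_i\varphi_l,\qquad\partial_l^2\varphi_i\le2\varphi_l\,\partial_l\varphi_i.\tag{2}$$

*Proof of Claim.* The function $t_i$ is convex because matrix inversion is operator convex. The function $\nu_i$ is a monotone norm of nonnegative convex functions, so it is convex too.

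Put $\tilde A_i=M^{-1/2}A_iM^{-1/2}$, so that $0\preceq\tilde A_l\preceq t_lI$. Then
$$\partial_lt_i=\operatorname{tr}(\tilde A_i\tilde A_l)\in[0,t_it_l],\qquad\partial_l^2t_i=2\operatorname{tr}(\tilde A_i\tilde A_l^2)\le2t_l\,\partial_lt_i.$$

Put $\beta_{ji}=a_{ji}/s_j$, so that $\partial_l\beta_{ji}=\beta_{ji}\beta_{jl}$ and $\beta_{jl}\le\nu_l$. Either $\nu_i$ vanishes identically, or
$$\partial_l\nu_i=\nu_i^{1-p}\sum_j\beta_{ji}^p\beta_{jl}\in[0,\nu_i\nu_l],\qquad\partial_l^2\nu_i\le(p+1)\nu_i^{1-p}\sum_j\beta_{ji}^p\beta_{jl}^2\le2p\nu_l\,\partial_l\nu_i.$$
Adding these bounds gives (2). $\square$

Let $\kappa=900$. A *state* is a pair $u\in[-1,1]^m$, $z\in\mathbb R^m$ with $z\pm u\in\Omega$, subject to the conditions below. Write
$$q_i=\varphi_i(z+u)+\varphi_i(z-u),\qquad\psi_i=\sqrt{1-u_i^2},\qquad g_i=z_i-\kappa\psi_iq_i.$$
Each index must be either *frozen*, meaning $|u_i|=1$ and $z_i=0$, or *alive*, meaning $|u_i|<1$ and $g_i>0$. Let $J$ be the set of alive indices. A state with $J=\emptyset$ gives the required signs $\xi=u$. We decrease the potential
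$$\Psi=\sum_{i=1}^mq_i+\sum_{i\in J}\Big(z_i+\frac1{g_i}\Big).$$

Start from $u=0$ and $z_i=\epsilon/2$. Here $M\succeq\epsilon D/2$ and $s_j\ge\epsilon/2$. Since $f^{1/p}\le2$, we get $q_i\le14\sigma/\epsilon$ and hence $g_i\ge\epsilon/4$. So this is a state, and $\Psi=O(m/\epsilon)$. While $J\neq\emptyset$, we use the first of the following cases that applies.

**Case 1: $z_i\ge1-|u_i|$ for some $i\in J$.** Move $u_i$ to a nearest sign and set $z_i=0$. No coordinate of $z\pm u$ increases. So no $q_l$ increases and no remaining $g_l$ decreases. We obtain a state with fewer alive indices and smaller potential.

In the other cases, every $i\in J$ has $0<g_i<z_i<1-|u_i|\le\psi_i^2$. Therefore
$$\kappa q_i<\psi_i,\qquad w_i:=g_i^{-2}>1.\tag{3}$$
Let $P^\pm_{il}=(\partial_l\varphi_i)(z\pm u)$. Let $\omega_i=1+\kappa w_i\psi_i$ for $i\in J$, and $\omega_i=1$ otherwise. For $l\in J$,
$$\frac{\partial\Psi}{\partial z_l}=1-w_l+\sum_i\omega_i(P^+_{il}+P^-_{il}).$$

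**Case 2: this derivative exceeds 1 for some $l\in J$.** Decrease $z_l$ slightly.

**Case 3: $\sum_i\omega_i(P^+_{il}+P^-_{il})\le w_l$ for every $l\in J$.** We move along the direction given by the next claim.

**Claim 2.** *In Case 3, the Hessian of $\Psi$ in the alive variables has an eigenvalue at most $-\sigma$.*

*Proof of Claim.* On $\mathbb R^J$ define a Euclidean norm and positive semidefinite forms by
$$\|v\|^2=\sum_{i\in J}\frac{w_iq_i}{\psi_i^3}v_i^2,\qquad Q^\pm(v)=\sum_{i=1}^m\omega_i\,v^\top\nabla^2\varphi_i(z\pm u)\,v,\qquad N^\pm(v)=\sum_{i\in J}\frac{w_i\psi_i}{q_i}(P^\pm v)_i^2.$$
By (2) and the assumption of Case 3, each coordinate vector $e_l$ satisfies
$$Q^\pm(e_l)\le2q_lw_l\le2\|e_l\|^2,\qquad\kappa N^\pm(e_l)\le q_l\sum_{i\in J}\kappa w_i\psi_iP^\pm_{il}\le\|e_l\|^2.$$
Thus $Q^\pm+\kappa N^\pm$ has trace at most $3|J|$ with respect to $\|\cdot\|$. It is therefore at most $6\|\cdot\|^2$ on a subspace $W^\pm$ of codimension less than $|J|/2$.

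For a direction $(\dot u,\dot z)\in\mathbb R^J\times\mathbb R^J$, put $v^\pm=\dot z\pm\dot u$. The derivative of $q$ in this direction is $\dot q=P^+v^++P^-v^-$. Let $\psi_i'=-u_i/\psi_i$. We require
$$v^+\in W^+,\qquad v^-\in W^-,\qquad\dot z_i=\kappa\psi_i'q_i\dot u_i+\kappa\psi_i\dot q_i\quad(i\in J).\tag{4}$$
These are fewer than $2|J|$ linear conditions, so they have a nonzero solution. The last group says that every $g_i$ has derivative zero.

Put
$$\mathcal E=\|v^+\|^2+\|v^-\|^2=2\|\dot u\|^2+2\|\dot z\|^2,\qquad\Theta^2=\sum_{i\in J}\frac{w_i\psi_i}{q_i}\dot q_i^2.$$
Then $\Theta^2\le2N^+(v^+)+2N^-(v^-)\le12\mathcal E/\kappa$. By (3), (4) and $|\psi_i'|\le1/\psi_i$, we have $\|\dot z\|\le\|\dot u\|+\Theta$. Hence $\mathcal E\le6\|\dot u\|^2+48\mathcal E/\kappa$. This gives $\mathcal E\le7\|\dot u\|^2$ and $\Theta\le\|\dot u\|/3$.

Since $\psi_i''=-\psi_i^{-3}$, the second derivative of $\Psi$ along this direction equals
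$$Q^+(v^+)+Q^-(v^-)-\kappa\|\dot u\|^2+2\kappa\sum_{i\in J}w_i\psi_i'\dot u_i\dot q_i.$$
By Cauchy–Schwarz, it is at most
$$6\mathcal E-\kappa\|\dot u\|^2+2\kappa\|\dot u\|\Theta\le(42-900+600)\|\dot u\|^2\le-\mathcal E.$$
Every weight $w_iq_i/\psi_i^3$ is at least $\sigma$, which proves the claim. $\square$

It remains to bound the running time. If $y\in\Omega$ and $\sum_l|v_l|\varphi_l(y)\le1/2$, then $M(y+v)\succeq M(y)/2$ and $s_j(y+v)\ge s_j(y)/2$. So $y+v\in\Omega$, and each $\varphi_i$ at most doubles. The differentiation rules in Claim 1 also bound all partial derivatives of $\varphi_i$ of order at most three by a fixed polynomial in $\max_l\varphi_l$.

The potential stays below some $B=O(m/\epsilon)$ with $B\ge2m$. In Cases 2 and 3 we therefore have $q_i\le B$ for all $i$, and $1-|u_i|>g_i\ge1/B$ for $i\in J$. So a ball of radius $B^{-O(1)}$ in the alive variables consists of states. On this ball, the first three derivatives of $\Psi$ are at most $B^{O(1)}$.

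In Case 3, orient the direction so that the first derivative is nonpositive. By Taylor's theorem, in both cases a step of inverse polynomial length lowers $\Psi$ by $(\sigma/B)^{O(1)}$. The same bounds allow all computations to be rounded to polynomially many bits. Since $\Psi\ge0$ and Case 1 occurs at most $m$ times, the number of steps is polynomial. $\square$

### 2.2 Thin trees with budgets

Fix $\mathcal S,c,a_1,\dots,a_k$ as in Theorem 3. We may assume that the graph has $n\ge2$ vertices, that the sets in $\mathcal S$ are nonempty and proper, and that no $a_j$ is identically zero. Let $r_0$ be a sufficiently large absolute integer constant.

In the next lemma, cuts are measured by the weights $y$. Cost and budgets are measured on the whole edge set.

**Lemma 2.** *Let $r\ge r_0$ be an integer, let $\eta=2r^{-1/16}$, and let $y\in[0,1]^E$ be $r$-packed. Suppose that $a_j(E)\le U_j$ and $a_j(e)\le U_j/(pr)$ for all $j$ and $e$. Put $r'=\lceil(1-\eta)r/2\rceil$. In deterministic polynomial time we can find $E'\subseteq E$ and an $r'$-packed $y'\in[0,1]^{E'}$, with entries that are multiples of $1/|E|$, such that*
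$$y'(\delta(S))\le\tfrac{1+\eta}2\,y(\delta(S))\ \ (S\in\mathcal S),\qquad c(E')\le\tfrac12c(E),\qquad a_j(E')\le\tfrac{1+\eta}2\,U_j\ \ (j\le k).$$

*Proof.* Let $\hat r=\lfloor(1-r^{-1/16})r\rfloor$. Consider the following convex system in a vector $\hat y$ and a symmetric matrix $X$:
$$\begin{gathered}\hat y\in\hat r\mathcal T,\qquad\hat y\le y,\qquad|X_{uv}|\le3|E|,\qquad\mathbf 1_S^\top X\mathbf 1_S\le3y(\delta(S))\ \ (S\in\mathcal S),\\X\succeq L(\hat y),\qquad X\succeq\tfrac14\lfloor\sqrt r\rfloor\,\hat y_e\,b_eb_e^\top\ \ (e\in E).\end{gathered}\tag{5}$$

We first show that (5) is feasible. By Fact 1, $y$ dominates a convex combination of unions $H$ of $r$ edge-disjoint spanning trees. For each $H$, take the matrix from Fact 2 and the incidence vector of its $\hat r$ trees. This pair satisfies (5) with $y$ replaced by $H$. Indeed, $b^\top X^{-1}b\le s$ is equivalent to $bb^\top\preceq sX$, and the singleton cuts bound the entries of $X$. The corresponding convex combination of these pairs satisfies (5).

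To compute a solution, minimize the largest eigenvalue violation of the second line over the polytope defined by the first line. The ellipsoid method reaches violation at most $1/(2n)$. Now add $I/n$ to $X$. Then $X\succ0$, the second line holds exactly, and $\mathbf 1_S^\top X\mathbf 1_S\le4y(\delta(S))$ for $S\in\mathcal S$.

Discard the edges with $\hat y_e=0$. Fact 4, applied with $\pi=\hat y/\hat r$ and $\gamma=1/r$, gives weights $w$. Put
$$A_e=\hat y_eb_eb_e^\top\oplus w_eb_eb_e^\top,\qquad D=X\oplus\big(L(w)+\mathbf 1\mathbf 1^\top\big),\qquad\epsilon=1/\lceil r^{1/8}\rceil.$$
Then $\sum_eA_e\preceq D$. For large $r$ we also have
$$\operatorname{tr}(A_eD^{-1})\le4/\lfloor\sqrt r\rfloor+2/\hat r\le(\epsilon/225)^2=\sigma.$$
The rows $a_j/U_j$ have sums at most 1 and entries at most $1/(pr)\le\sigma/p$.

Apply Lemma 1, and let $E'$ be the cheaper of the two sign classes. The bounds on $c(E')$ and $a_j(E')$ follow. The first block gives
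$$\hat y(E'\cap\delta(S))\le\tfrac12(1+4\epsilon)\,y(\delta(S))\qquad(S\in\mathcal S).$$

For the packing, put $v_e=\sqrt{w_e}\,(L(w)^+)^{1/2}b_e$. Then $\|v_e\|^2\le(1+1/r)\hat y_e/\hat r$. The second block gives $\sum_{e\in E'}v_ev_e^\top\succeq\frac{1-\epsilon}2I$ on $\mathbf 1^\perp$.

Fix a partition $\mathcal P$, and apply $L(w)^{1/2}$ to the vectors that are constant on its parts. The image is a subspace of $\mathbf 1^\perp$ of dimension $|\mathcal P|-1$. It is orthogonal to $v_e$ whenever $e$ lies inside a part. Taking the trace on this subspace yields
$$\frac{1-\epsilon}2(|\mathcal P|-1)\le\frac{1+1/r}{\hat r}\,\hat y(E'\cap\delta(\mathcal P)).$$
For large $r$, the restriction of $\hat y$ to $E'$ is therefore $r'$-packed.

Obtain $y'$ by rounding this restriction up to multiples of $1/|E|$. Each cut grows by at most $1\le y(\delta(S))/r$, and $4\epsilon+2/r\le\eta$. $\square$

*Proof of Theorem 3.* Write $x=\sum_s\alpha_sT_s$ with at most $|E|+1$ trees, and let $r_1=\max\{r_0,|E|+1\}$. Let $E_1$ consist of $\lfloor2r_1\alpha_s\rfloor$ disjoint copies of each $T_s$. These are at least $r_1$ trees, so the all-ones vector $y_1$ on $E_1$ is $r_1$-packed. Each edge $e$ has at most $2r_1x_e$ copies.

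Put $B_j=a_j(x)+p\max_ea_j(e)$. We maintain an $r_i$-packed $y_i\in[0,1]^{E_i}$ with
$$y_i(\delta(S))\le\mu_ir_i\,x(\delta(S))\ \ (S\in\mathcal S),\qquad c(E_i)\le\mu_ir_i\,c(x),\qquad a_j(E_i)\le\mu_ir_iB_j.\tag{6}$$
Initially this holds with $\mu_1=2$.

While $r_i\ge r_0$, apply Lemma 2 with $U_j=\mu_ir_iB_j$. This restores (6) with $\mu_{i+1}=\mu_i(1+\eta_i)/(1-\eta_i)$, where $\eta_i=2r_i^{-1/16}\le1/2$. Since $r_{i+1}\le r_i/2$, the sum of the $\eta_i$ is bounded by an absolute constant. Hence $\mu_i=O(1)$ throughout.

At the end, $1\le r_i<r_0$, and $Ny_i$ is integral for some integer $N\le|E_1|$. The multigraph $Ny_i$ is $Nr_i$-edge-connected. Fact 3 gives a spanning tree $T$ with
$$|T\cap\delta(S)|=O\big(y_i(\delta(S))/r_i\big)=O\big(x(\delta(S))\big)\qquad(S\in\mathcal S).$$
Since $T\subseteq E_i$ and $\mu_ir_i=O(1)$, the other two bounds follow from (6). $\square$

### 2.3 From cuts to metrics

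**Theorem 4.** *Let $x$ be a point of the spanning tree polytope of a multigraph, and let $c\ge0$ be an edge cost. Let $d_1,\dots,d_k$ be pseudometrics on the vertices, at most $f$ of which are positive on any edge. In expected polynomial time we can find a spanning tree $T$ in the support of $x$ with $c(T)=O(c(x))$ and $d_j(T)=O(\log\log f)\,d_j(x)$ for all $j$.*

*Proof.* Fix $d=d_j$. If $d(x)=0$, every tree in the support has length zero. Otherwise scale so that $d(x)=1$.

Let $Z$ be a maximal set of vertices with pairwise distances at least $p^{-2}$. Some spanning tree has length at most 1, so some tour of $Z$ has length at most 2. Hence $|Z|\le2p^2$. Apply Fact 5 to $Z$, and define for *all* vertices $u,v$
$$\rho(u,v)=\frac\Lambda s\sum_{i=1}^s|d(u,Z_i)-d(v,Z_i)|,\qquad\Lambda=O(\log p).$$
If $|Z|=1$, take $\rho=0$ and $\Lambda=1$.

The pseudometric $\rho$ is a nonnegative combination of polynomially many cuts, namely those given by the level sets of the functions $d(\cdot,Z_i)$. It satisfies $\rho\le\Lambda d$ everywhere and $\rho\ge d$ on $Z$. Choosing $u',v'\in Z$ within distance $p^{-2}$ of $u,v$, we get
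$$\rho(u,v)\ge\rho(u',v')-2\Lambda p^{-2}\ge d(u,v)-2(\Lambda+1)p^{-2}.$$
Thus $a=\max\{d-\rho,0\}$ satisfies $a\le d$ and $\max_ea(e)=O(1/p)$.

Do this for every $j$. Apply Theorem 3 to the resulting functions $a_j$ and to the list of all cuts used by the $\rho_j$. The frequency condition holds because $a_j\le d_j$. Then
$$d_j(T)\le\rho_j(T)+a_j(T)\le C\rho_j(x)+O(1)=O(\log\log f).\qquad\square$$

### 2.4 From Steiner networks to spanning problems

Let $\lambda_x(u,v)$ be the minimum $x$-capacity of a cut separating $u$ and $v$. Let $x[A]$ be the restriction of $x$ to the edges inside $A$.

**Lemma 3.** *Given $x\ge0$ and $\theta>0$, we can find in polynomial time a partition of $V$ into classes, and a vector $z\ge0$ supported inside the classes, such that:*

1. *for each class $A$, every nontrivial cut of $z[A]$ has capacity at least $\theta$;*
2. *if $\lambda_x(u,v)\ge\theta$, then $u,v$ lie in the same class and $\lambda_z(u,v)\ge\lambda_x(u,v)$;*
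3. *$d(z)\le25\,d(x)$ for every pseudometric $d$.*

*Proof.* Scale so that $\theta=10$. We proceed in rounds. Each round creates some classes, removes their vertices, and modifies $x$ without lowering the connectivity of any remaining pair.

Let $Y$ be an inclusion-minimal nonempty set of remaining vertices with $x(\delta(Y))<8$. Such a set exists because the set of all remaining vertices has no boundary. It can be found by minimum cut computations. For $A\subseteq Y$, let $\mathrm{in}(A)$ be the capacity between $A$ and $Y\setminus A$. Let $\mathrm{out}(A)$ be the capacity from $A$ to the outside of $Y$. By the choice of $Y$,
$$\mathrm{out}(Y)<8,\qquad\mathrm{in}(A)+\mathrm{out}(A)\ge8\quad(\emptyset\ne A\subsetneq Y).\tag{7}$$

Call a nonempty $A\subsetneq Y$ *critical* if $\mathrm{in}(A)<5$. Then $Y\setminus A$ is critical too, and (7) gives $3<\mathrm{out}(A)<5$. In particular, $x(\delta(A))<10$, and no three critical sets are pairwise disjoint.

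**Claim 3.** *The critical sets are the members of a possibly empty chain $C_1\subset\dots\subset C_s$, together with their complements in $Y$.*

*Proof of Claim.* Suppose that two critical sets $A,B$ divide $Y$ into four nonempty parts. The boundaries of these parts total at most
$$2\,\mathrm{in}(A)+2\,\mathrm{in}(B)+\mathrm{out}(Y)<28,$$
while (7) requires at least 32. So this cannot happen.

Let $C_1$ be a minimal critical set. By the above, every critical bipartition has a side containing $C_1$. If two such sides $A,B$ were not nested, then $A\cup B=Y$. But then $C_1$, $Y\setminus A$ and $Y\setminus B$ would be three disjoint critical sets. $\square$

The new classes are $C_1,\ C_2\setminus C_1,\ \dots,\ Y\setminus C_s$, or just $Y$ if there is no critical set. They are the equivalence classes of the relation $\lambda_{x[Y]}\ge5$, so they can be computed. A pair of connectivity at least 10 is separated neither by $Y$ nor by a critical set.

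Every new class $A$ has $x(\delta(A))<12$. For $Y$ itself and for the two end classes, this was shown above. A middle class has $\mathrm{in}(A)<10$ and $\mathrm{out}(A)<8-3-3$. So any split of $A$ into nonempty sets $A',A''$ satisfies
$$2x(A',A'')=x(\delta(A'))+x(\delta(A''))-x(\delta(A))>8+8-12.$$
If the split separates a pair of connectivity $\lambda\ge10$, the same identity gives $x(A',A'')>\lambda-6\ge2\lambda/5$. Setting $z[A]=5x[A]$ therefore gives properties 1 and 2 for this class.

Now let $x'=x-\frac15\sum_Ax[A]$, where the sum is over the new classes. We check that $\lambda_{x'}(u,v)=\lambda_x(u,v)$ for $u,v\notin Y$. Let $S$ separate $u$ from $v$, and put $B=S\cap Y$. If $B$ is empty, equal to $Y$, or critical, the capacity of $\delta(S)$ is unchanged. Otherwise, the $x'$-capacity between $B$ and $Y\setminus B$ is at least 4. After complementing $S$ if necessary, $\mathrm{out}(B)<4$. Hence
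$$x'(\delta(S))\ge x'(\delta(S\setminus Y))=x(\delta(S\setminus Y))\ge\lambda_x(u,v).$$

Finally, scale $x'$ to even integers, split off all vertices of $Y$ by Fact 6, discard loops, and scale back. This gives the vector $x$ for the next round.

Splitting-off does not increase the length in any pseudometric. So $d(x)+d(z)/25$ never increases, which proves property 3. There are at most $n$ rounds, and each multiplies the common denominator by at most 10. The running time is thus polynomial. $\square$

## 3 An $(O(h),\,O(h\log\log f))$ Bi-criteria Algorithm

Small requirements are served by copies of trees, one power of two at a time. Large requirements are served by independent rounding. Let $R=\lceil C'\log(nf)\rceil$ for a sufficiently large constant $C'$.

---

**Algorithm 1** Rounding for the multi-budgeted metric Steiner Network problem

1. Compute an optimal solution $x$ of (1), and set $H=\emptyset$.
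2. For each integer $\ell\ge0$ with $2^\ell\le\min\{r_{\max},R\}$:
   - (a) Apply Lemma 3 to $x$ with $\theta=2^\ell$, obtaining classes and a vector $z$.
   - (b) For each class $A$, find a point of its spanning tree polytope dominated by $2^{1-\ell}z[A]$. Round it to a tree $T_A$ by Theorem 4.
   - (c) Add $\min\{2^{\ell+1},r_{\max}\}$ copies of each $T_A$ to $H$.
3. If $r_{\max}>R$:
   - (a) Apply Lemma 3 to $x$ with $\theta=R$, obtaining $z$.
   - (b) Round each $2z_e$ independently to an adjacent integer, preserving its mean. Call the result $H'$.
   - (c) Repeat (b) until $H'$ meets all requirements above $R$ and $d(H')\le4d(z)$ for every $d\in\{c,d_1,\dots,d_k\}$. Add $H'$ to $H$.
4. Return $H$.

---

*Proof of Theorem 1.* In Step 2(b), every nontrivial cut of $2^{1-\ell}z[A]$ has capacity at least 2. This vector is therefore 1-packed, and Fact 1 provides the required point.

Consider a pair with $1\le r_{uv}\le R$, and let $\ell=\lfloor\log r_{uv}\rfloor$. Since $\lambda_x(u,v)\ge2^\ell$, the pair lies in one class at level $\ell$. Step 2(c) then supplies at least $r_{uv}$ edge-disjoint paths. Step 3 serves all larger requirements.

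By Theorem 4 and Lemma 3, the $d_j$-length added at one level is at most
$$2^{\ell+1}\cdot O(\log\log f)\cdot2^{1-\ell}\,d_j(z)=O(\log\log f)\,L_j.$$
In the same way, the cost added is $O(c(x))$. There are $O(h)$ levels. Step 3 adds length at most $100L_j$ and cost at most $100c(x)$.

It remains to show that each trial in Step 3 succeeds with constant probability. Every class has minimum cut at least $R$ in $z$. A graph on at most $n$ vertices has $O(n^{2\alpha})$ cuts within a factor $\alpha$ of the minimum. Together with the Chernoff bound, this gives Karger's sampling theorem [10]: for large $C'$, with probability at least $3/4$, every cut in every class keeps at least half its expected capacity. In that event, every pair with $r_{uv}>R$ has
$$\lambda_{H'}(u,v)\ge\lambda_z(u,v)\ge r_{uv}.$$

The ends of any edge $e$ in the support of $z$ are joined by a flow of value $R$ in $z$. Hence $d(e)\le d(z)/R$ for every pseudometric $d$. The Chernoff bound gives $\Pr[d(H')>4d(z)]\le e^{-2R/3}$. A nonzero pseudometric is positive on some edge at any fixed vertex, so at most $nf$ of the $d_j$ are nonzero. A union bound shows that a trial succeeds with probability at least $1/2$. Success can be tested by maximum flow computations.

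If $r_{\max}=1$, there is one level, each tree is taken once, and Step 3 is skipped. The output is then a forest. $\square$

**Corollary 1.** *Given $k\ge16$ metrics on the same points, the problem of minimizing the largest of the $k$ lengths has an $O(\log\log k)$-approximation in expected polynomial time for spanning trees, Steiner trees, Steiner forests and travelling salesman tours.*

*Proof.* Find the least $L$ for which (1) is feasible with all budgets equal to $L$. This is a lower bound on the optimum. Apply Theorem 1 with $c=0$ and $f=k$. For tours, set all requirements to 1, then double and shortcut the resulting tree. $\square$

## 4 Integrality Gaps

*Proof of Theorem 2.* Let $\Delta$ be a large integer.

**Part 1.** By Erdős and Sachs [5], there is a $2\Delta$-regular graph of girth at least $2\Delta$ on $\Delta^{O(\Delta)}$ vertices. Take a minimal vertex set $V$, of size $n\ge2$, that induces at least $\Delta(n-1)$ edges. By minimality, the induced graph is $\Delta$-packed. Let $G$ be a union of $\Delta$ edge-disjoint spanning trees in it, and put $x_e=1/\Delta$ on $G$. This vector satisfies the cut constraints when all requirements are 1.

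We create one budget for each spanning tree $T$ of the *complete* graph on $V$. For each edge $uv$ of $T$, the girth allows at most one $u$–$v$ path in $G$ with fewer than $\Delta$ edges. If this path exists, mark one of its edges. Give the marked edges of $G$ length $\Delta$ and the others length 1. Let $d_T$ be the resulting shortest-path metric.

At most $n-1$ edges are marked, so $d_T(x)\le2(n-1)$. We take $2(n-1)$ as the budget. Every edge of $T$ has $d_T$-length at least $\Delta$, so $d_T(T)\ge\Delta(n-1)$.

Every Steiner network contains some $T$, and so violates a budget by a factor at least $\Delta/2$. There are $f=n^{n-2}$ budgets, and $\log\log f=O(\Delta\log\Delta)$. Hence $\Delta=\Omega(\log\log f/\log\log\log f)$.

**Part 2.** Take vertices $s,t$ and a set $W$ of $\Delta^2$ further vertices, with $r_{st}=\Delta+1$. Put $x_{st}=1$ and $x_{sw}=x_{wt}=1/\Delta$ for $w\in W$. For every $\Delta$-element set $A\subseteq W$, introduce the cut pseudometric of $A$ with budget 2. Then $x$ is feasible.

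In a network without parallel edges, $s$ has at least $\Delta$ neighbours in $W$. Any $\Delta$ of them form a set $A$ whose budget is violated by a factor at least $\Delta/2$. There are $f=\binom{\Delta^2}{\Delta}\le(e\Delta)^\Delta$ budgets, so $\Delta=\Omega(\log f/\log\log f)$.

**Part 3.** This is the familiar parallel paths example. Join $s$ and $t$ by $\Delta$ internally disjoint paths of $\Delta$ edges each, and put $r_{st}=1$. Budget $j$ counts the edges of path $j$ and equals 1. The vector $x=1/\Delta$ is feasible, while every $s$–$t$ path violates a budget by a factor $\Delta$. $\square$

## 5 Conclusions

For metric Steiner forests, the budget violation needed to round the natural LP lies between $\Omega(\log\log f/\log\log\log f)$ and $O(\log\log f)$. The upper bound is attained in expected polynomial time with constant loss in cost. The same holds for Steiner networks with bounded requirements when parallel edges are allowed. The constants are very large, partly because of the threshold in Fact 2, so the improvement over $f+2$ is asymptotic.

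We leave two questions open. The first is to close the gap of $\log\log\log f$. In our upper bound for forests, the only non-constant loss comes from Bourgain's embedding. The second is whether the factor $h$ can be removed for unbounded requirements.

## References

[1] N. Anari and S. Oveis Gharan. Effective-resistance-reducing flows, spectrally thin trees, and asymmetric TSP. In *FOCS*, 2015.

[2] A. Asadpour, M. X. Goemans, A. Mądry, S. Oveis Gharan, and A. Saberi. An $O(\log n/\log\log n)$-approximation algorithm for the asymmetric traveling salesman problem. *Operations Research*, 65(4):1043–1061, 2017.

[3] J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*, 52:46–52, 1985.

[4] C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*, 2010.

[5] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, 12:251–257, 1963.

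[6] E. Ezeunala and H. Jiang. Kadison–Singer in deterministic polynomial time. arXiv:2609.17266, 2026.

[7] A. Frank. Augmenting graphs to meet edge-connectivity requirements. *SIAM J. Discrete Math.*, 5(1):25–53, 1992.

[8] M. X. Goemans and D. J. Bertsimas. Survivable networks, linear programming relaxations and the parsimonious property. *Math. Program.*, 60:145–166, 1993.

[9] K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21(1):39–60, 2001.

[10] D. R. Karger. Random sampling in cut, flow, and network design problems. *Math. Oper. Res.*, 24(2):383–413, 1999.

[11] A. Kasperski and P. Zieliński. On the approximability of robust spanning tree problems. arXiv:1004.2891, 2010.

[12] T. Kathuria. A walk from free probability to matrix discrepancy, II and III. arXiv:2609.18913 and arXiv:2609.21279, 2026.

[13] T. Király, L. C. Lau, and M. Singh. Degree bounded matroids and submodular flows. *Combinatorica*, 32(6):703–720, 2012.

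[14] P. Krysta. Bicriteria network design via iterative rounding. In *COCOON*, 2005.

[15] A. Laddha, M. Singh, and S. S. Vempala. Socially fair network design via iterative rounding. *Oper. Res. Lett.*, 50(5), 2022.

[16] L. C. Lau. Packing Steiner forests. In *IPCO*, 2005.

[17] N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15(2):215–245, 1995.

[18] W. Mader. A reduction method for edge-connectivity in graphs. *Ann. Discrete Math.*, 3:145–164, 1978.

[19] B. Manthey and L. Shankar Ram. Approximation algorithms for multi-criteria traveling salesman problems. arXiv:cs/0606040, 2006.

[20] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 182(1):327–350, 2015.

[21] OpenAI. The strong thin tree conjecture. Preprint, github.com/openai/math, September 2026.

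[22] OpenAI. A polynomial-time construction of strong thin trees. Preprint, github.com/openai/math, September 2026.

[23] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[24] G. Stamoulis. The multi-budgeted and weighted bounded degree metric Steiner network problem. Preliminary version: Approximation algorithms for multi-budgeted network design problems, in *SIROCCO*, 2015.

[25] M. Taziki and A. Vakilian. Approximation algorithms for multi-criteria network design problems. arXiv:2611.04742, 2026.
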